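\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Stationary Duality for\\ Composite Cardinality Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite cardinality optimization minimizes two convex terms plus a weighted count of the nonzero, or the positive, entries of an affine map. Zhang, Xiu and Qi showed that, under Slater conditions, its local minimizers correspond to those of a stationary dual problem. Their proof characterizes the local minimizers of each problem separately. We give a shorter proof, under the same hypotheses, by working with the sum of the two objectives. The Fenchel--Young inequality removes the convex terms from this sum, and what remains is an elementary inequality in two real variables. One argument then proves primal and dual local optimality for both counting functions. We also recover their results on stationary points and global solutions.
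\end{abstract}

\section{Introduction}

Let $f:\R^n\to(-\infty,\infty]$ and $g:\R^m\to(-\infty,\infty]$ be proper, lower semicontinuous (lsc) and convex, and let $A\in\R^{m\times n}$, $B\in\R^{r\times n}$, $b\in\R^r$. The composite cardinality optimization problem is
\begin{equation}\tag{P}\label{P}
\inf_{x\in\R^n}\ F(x):=\Theta(x)+\Phi(Bx-b),\qquad \Theta(x):=f(x)+g(Ax).
\end{equation}
With $Q:=[A;B]$ and $w:=[y;z]\in\R^{m+r}$, its \emph{stationary dual} \cite{ZXQ} is
\begin{equation}\tag{D}\label{D}
\inf_{w}\ G(w):=\Xi(w)+\Psi(z),\qquad
\Xi(w):=f^*(-Q^\top w)+g^*(y)+\langle b,z\rangle .
\end{equation}
The counting function $\Phi$ has weights $\lambda_i>0$ and comes in two versions, each with a cone $K$:
\[
\begin{array}{lll}
\text{case }0: & \Phi(u):=\sum_{i=1}^r\lambda_i\mathbf 1_{\{u_i\ne0\}}, & K:=\R^r;\\[1ex]
\text{case }+: & \Phi(u):=\sum_{i=1}^r\lambda_i\mathbf 1_{\{u_i>0\}}, & K:=\R^r_+.
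\end{array}
\]
In both cases
\[
\Psi(z):=\sum_{i=1}^r\mu_i\mathbf 1_{\{z_i\neq0\}}+\delta(z|K),
\]
where $\mu_i>0$, and $\delta(\cdot|K)$ equals $0$ on $K$ and $+\infty$ elsewhere.

The main theorem of Zhang, Xiu and Qi \cite[Thm.~21]{ZXQ} explains why \eqref{D} deserves to be called a dual. Under a Slater condition, a local minimizer of either problem has a partner that locally minimizes the other, and the two satisfy $\Theta(x^*)=-\Xi(w^*)$. Our aim is a short proof of this theorem, which we restate as Thm.~\ref{thm-main}.

\subsection{Examples}

Two models from \cite{ZXQ} show which features a proof has to accommodate.

\textbf{(E1) Support vector machine with Heaviside loss.} Here $x=[\omega;\omega_0]$, $f(x)=\|\omega\|^2/2$, $g=0$, every $b_i$ is $-1$, and $\Phi$ counts margin violations (case $+$). Thus $b\ne0$ and $f$ is not strongly convex.

\textbf{(E2) Energy minimization.} Here $f$ is the indicator function of a box or an orthant, $g$ is a data fidelity term, and $\Phi(Bx)$ counts the jumps of a signal (case $0$). Minimizers may lie on the boundary of $\dom f$, so it matters that polyhedral functions are exempt from relative interior conditions.

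\subsection{Research question and literature review}

Stationary duality was introduced in \cite{ZXQ25}, where the correspondence is proved in case $+$ for strongly convex $f$ and $g=0$. Model (E1) is treated in \cite{ZXQsvm} and the general problem in \cite{ZXQ}. An algorithm based on the general result is given in \cite{ZXQppa}. On the primal side, the description of local minimizers by convex problems with a prescribed support is older; see Nikolova \cite{Nik} and Xu \cite{Xu}. Feng and Wu \cite{FW} proved that critical points of a class of composite $\ell_0$ problems are local minimizers.

The proofs of the correspondence that we know \cite{ZXQ25,ZXQsvm,ZXQ} study the two problems one at a time. In \cite{ZXQ}, local minimizers are shown to be exactly the solutions of restricted convex programs. The harder direction splits a neighborhood into two regions and uses lower semicontinuity on one of them. This is done for \eqref{P}, done again for \eqref{D}, and then adapted from case $+$ to case $0$. Formulas for the limiting subdifferentials of $\Phi$ and $\Psi$ then connect three KKT systems with two notions of stationarity. Altogether, seven intermediate results precede the theorem \cite[Lems.~14, 17, 19 and Thms.~15, 16, 18, 20]{ZXQ}. We ask whether these separate characterizations are needed.

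\subsection{Main contributions}

\begin{itemize}
\item[(i)] \textbf{On the correspondence of solutions.} The characterizations can be bypassed. Near a complementary pair $(u^*,z^*)$, the sum $\Phi(u)+\Psi(z)$ grows by at least $\langle u,z\rangle$ (Lem.~\ref{lem-count}). By the Fenchel--Young inequality, $\Theta+\Xi$ cannot fall below $-\langle u,z\rangle$, where $u=Bx-b$. Adding the two estimates proves local optimality for \eqref{P} and \eqref{D} at once, in both cases. We need no KKT system and no formula for $\partial\Phi$ or $\partial\Psi$.

\item[(ii)] \textbf{On stationary points and global solutions.} The characterizations by stationarity become a corollary (Cor.~\ref{cor-stationary}). For completeness we also give brief proofs of the existence theorems and the global correspondence of \cite{ZXQ}. These are not used in the proof of the main theorem.
\end{itemize}

The joint estimate in (i) is the new step. From \cite{ZXQ} and the earlier work we keep the restricted convex programs and the easy observation that a local minimizer solves one of them. Like \cite{ZXQ}, we obtain the partner of a local minimizer from classical convex duality. The only results that we use without proof are textbook facts of convex analysis.

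\subsection{Organization}

Section~\ref{sec-prelim} recalls these facts. Section~\ref{sec-main} proves the main theorem and its corollary. Section~\ref{sec-global} deals with global solutions, and Section~\ref{sec-conclusion} concludes.

\section{Preliminaries}\label{sec-prelim}

\subsection{Notation}

We write $[r]:=\{1,\dots,r\}$ and $\supp z:=\{i: z_i\neq0\}$, and $\ri$ denotes the relative interior. When $x$ or $x^*$ is given, we put
\[
u:=Bx-b,\qquad u^*:=Bx^*-b .
\]
As usual, a minimizer must have a finite objective value. For $S\subseteq[r]$ let
\[
K_S:=\{z\in K:\supp z\subseteq S\}.
\]
Its polar cone $K_S^\circ$ is $\{u:u_S=0\}$ in case $0$ and $\{u:u_S\le0\}$ in case $+$.

\subsection{Subdifferentials and conjugacy}

A vector $q$ is a Fr\'echet subgradient of $h$ at $\bar v\in\dom h$ if $h(v)\ge h(\bar v)+\langle q,v-\bar v\rangle+o(\|v-\bar v\|)$. The limiting subdifferential $\partial h(\bar v)$ consists of the limits of Fr\'echet subgradients at points $v^k\to\bar v$ with $h(v^k)\to h(\bar v)$. In particular, it contains the Fr\'echet subgradients at $\bar v$. For convex $h$ it is the usual subdifferential.

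If $h$ is proper, lsc and convex, then so is its conjugate $h^*$, and $h^{**}=h$. The Fenchel--Young inequality $h(v)+h^*(q)\ge\langle q,v\rangle$ holds, and equality is equivalent to each of $q\in\partial h(v)$ and $v\in\partial h^*(q)$ \cite[Thms.~12.2 and 23.5]{Roc}. Add this inequality for $f$ at $(x,-Q^\top w)$ to the one for $g$ at $(Ax,y)$. The result is
\begin{equation}\label{gap}
\Theta(x)+\Xi(w)\ \ge\ -\langle u,z\rangle\qquad\text{for all }x,w,
\end{equation}
with equality if and only if
\begin{equation}\label{equality}
x\in\partial f^*(-Q^\top w)\quad\text{and}\quad y\in\partial g(Ax).
\end{equation}

\subsection{A dual pair of convex programs}

For $S\subseteq[r]$ consider, as in \cite[Sect.~3.3]{ZXQ}, the convex programs
\begin{align}
p_S&:=\inf\{\Theta(x): Bx-b\in K_S^\circ\},\tag{P$_S$}\label{PS}\\
d_S&:=\inf\{\Xi(w): z\in K_S\}.\tag{D$_S$}\label{DS}
\end{align}
Their Slater conditions are
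\begin{align}
&\exists\,x:\quad x\in\ri\dom f,\quad Ax\in\ri\dom g,\quad Bx-b\in K_S^\circ;\label{slaterP}\\
&\exists\,w:\quad -Q^\top w\in\ri\dom f^*,\quad y\in\ri\dom g^*,\quad z\in K_S.\label{slaterD}
\end{align}
In both, ``$\ri$'' is dropped for any function that is polyhedral. The next lemma is Fenchel's duality theorem for this pair. We derive it from its textbook form to show that the polyhedral exemptions are covered. The symmetric formulation over a subspace is familiar from monotropic programming \cite{Ber}.

\begin{lemma}\label{lem-fenchel}
If \eqref{slaterP} holds and $p_S$ is finite, then $d_S=-p_S$ and \eqref{DS} has a solution. If \eqref{slaterD} holds and $d_S$ is finite, then $p_S=-d_S$ and \eqref{PS} has a solution.
\end{lemma}

\begin{proof}
We use \cite[Thm.~20.1]{Roc}, evaluated at the origin. Let $H_1,\dots,H_k$ be proper convex functions such that the sets $\ri\dom H_j$ have a common point, with ``$\ri$'' dropped for polyhedral $H_j$. Then $-\inf\sum_jH_j=\min\{\sum_jH_j^*(q^j):\sum_jq^j=0\}$, and the minimum is attained.

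Apply this to the four functions $h_1(v_1)$, $h_2(v_2)$, $h_3(v_3)$ and $\delta(v|L)$ of $v=(v_1,v_2,v_3)$, where $L$ is a subspace. We obtain
\[
-\inf_{v\in L}\ \sum_{j=1}^3h_j(v_j)=\min_{q\in L^\perp}\ \sum_{j=1}^3h_j^*(q_j),
\]
provided some $v\in L$ has $v_j\in\ri\dom h_j$ for each $j$, with the same exemption. For the first assertion take
\[
L=\{(x,Ax,Bx):x\in\R^n\},\qquad (h_1,h_2,h_3)=\big(f,\ g,\ \delta(\cdot|b+K_S^\circ)\big).
\]
Then $L^\perp=\{(-Q^\top w,y,z):w\in\R^{m+r}\}$ and $h_3^*=\langle b,\cdot\rangle+\delta(\cdot|K_S)$, and both $h_3$ and $h_3^*$ are polyhedral. For the second assertion exchange $L$ with $L^\perp$ and each $h_j$ with $h_j^*$.
\end{proof}

\section{Primal and Dual Optimality Analysis}\label{sec-main}

We first give a condition on a pair $(x^*,w^*)$ that makes both points local minimizers. We then show that Lem.~\ref{lem-fenchel} completes a local minimizer of either problem to such a pair.

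\subsection{Joint local optimality for \eqref{P} and \eqref{D}}

\begin{definition}\label{def-matched}
A pair $(u^*,z^*)$ is \emph{complementary} if $z^*\in K$ and $u_i^*z_i^*=0$ for every $i$. Points $x^*$ and $w^*$ are \emph{matched} if $(Bx^*-b,z^*)$ is complementary and $\Theta(x^*)+\Xi(w^*)=0$.
\end{definition}

\begin{lemma}\label{lem-count}
If $(u^*,z^*)$ is complementary, then for all $(u,z)$ near $(u^*,z^*)$,
\begin{equation}\label{count}
\Phi(u)+\Psi(z)\ \ge\ \Phi(u^*)+\Psi(z^*)+\langle u,z\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $z\in K$. Each index $i$ contributes two counters to the left side, with weights $\lambda_i$ and $\mu_i$. Let $\Delta_i$ be the change in this contribution from $(u^*,z^*)$ to $(u,z)$. It suffices to show $\Delta_i\ge u_iz_i$.

Near $(u^*,z^*)$ we have $u_iz_i\le\min\{\lambda_i,\mu_i\}$, and nonzero coordinates keep their signs, so no counter decreases. Thus $\Delta_i\ge0$, which is enough if $u_iz_i\le0$. If $u_iz_i>0$, both counters equal $1$ (in case $+$, $z_i>0$ forces $u_i>0$). At least one of them was $0$ at $(u^*,z^*)$, because $u_i^*z_i^*=0$. Hence $\Delta_i\ge\min\{\lambda_i,\mu_i\}\ge u_iz_i$.
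\end{proof}

\begin{proposition}\label{prop-matched}
If $x^*$ and $w^*$ are matched, then they are local minimizers of \eqref{P} and \eqref{D} respectively, and
\begin{equation}\label{inclusions}
x^*\in\partial f^*(-Q^\top w^*),\quad y^*\in\partial g(Ax^*),\quad
z^*\in\partial\Phi(u^*),\quad u^*\in\partial\Psi(z^*).
\end{equation}
\end{proposition}

\begin{proof}
For $(x,w)$ near $(x^*,w^*)$, adding \eqref{gap} and \eqref{count} gives
\[
F(x)+G(w)\ \ge\ \Phi(u^*)+\Psi(z^*)\ =\ F(x^*)+G(w^*).
\]
Both $F(x^*)$ and $G(w^*)$ are finite. Setting $w=w^*$ shows that $x^*$ is a local minimizer, and setting $x=x^*$ does the same for $w^*$.

At $(x^*,w^*)$ both sides of \eqref{gap} vanish, so \eqref{equality} gives the first two inclusions. With $z=z^*$, inequality \eqref{count} reads $\Phi(u)\ge\Phi(u^*)+\langle z^*,u-u^*\rangle$ for $u$ near $u^*$, which gives the third. Setting $u=u^*$ gives the fourth in the same way.
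\end{proof}

\subsection{Correspondence of local solutions}

\begin{theorem}[{\cite[Thm.~21]{ZXQ}}]\label{thm-main}
The following hold in both cases, for all $\lambda,\mu>0$.
\begin{itemize}
\item[(i)] Let $x^*$ be a local minimizer of \eqref{P}, and assume \eqref{slaterP} for $S=\{i:(Bx^*-b)_i=0\}$. Then \eqref{D} has a local minimizer $w^*=[y^*;z^*]$ with $y^*\in\partial g(Ax^*)$, $z^*\in\partial\Phi(Bx^*-b)$ and $\Theta(x^*)=-\Xi(w^*)$.
\item[(ii)] Let $w^*$ be a local minimizer of \eqref{D}, and assume \eqref{slaterD} for $S=\supp z^*$. Then \eqref{P} has a local minimizer $x^*\in\partial f^*(-Q^\top w^*)$ with $\Theta(x^*)=-\Xi(w^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop-matched}, it suffices to find a point matched with the given one.

(i) The point $x^*$ is feasible for \eqref{PS}. Every feasible $x$ near $x^*$ has $\Phi(u)=\Phi(u^*)$, since the coordinates in $S$ are not counted and the others keep their signs. So $x^*$ is a local, and by convexity a global, solution of \eqref{PS}. Lem.~\ref{lem-fenchel} gives $w^*$ with $z^*\in K_S$ and $\Theta(x^*)+\Xi(w^*)=0$. As $u^*$ vanishes on $S$ and $z^*$ vanishes off $S$, the points are matched.

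(ii) The point $w^*$ is feasible for \eqref{DS}, and $\Psi\le\Psi(z^*)$ on $K_S$. So $w^*$ is a local, and by convexity a global, solution of \eqref{DS}. Lem.~\ref{lem-fenchel} gives $x^*$ with $u^*\in K_S^\circ$ and $\Theta(x^*)+\Xi(w^*)=0$. Every product $u_i^*z_i^*$ is then nonpositive, while their sum is nonnegative by \eqref{gap}. Hence they all vanish, and the points are matched.
\end{proof}

\begin{remark}
The hypotheses are exactly the four Slater conditions of \cite[Thm.~21]{ZXQ}, including the polyhedral exemptions. In \cite{ZXQ} the linear term of $\Xi$ is misprinted as $\langle b,y\rangle$, and $b$ is missing from the dual stationarity condition. We use the forms that agree with the dual problem stated there.
\end{remark}

\begin{remark}
Lem.~\ref{lem-fenchel} concerns convex programs only, and it takes the place of the convex KKT theorem quoted in \cite{ZXQ}. Any proof must contain some such fact: for $B=0$ and $b=0$, part (i) is Fenchel's duality theorem for a function $f+g\circ A$ that attains its minimum.
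\end{remark}

\subsection{Local minimizers and stationary points}

Following \cite{ZXQ}, call $x^*$ \emph{stationary} for \eqref{P} if $0\in\partial f(x^*)+A^\top\partial g(Ax^*)+B^\top\partial\Phi(u^*)$. Call $w^*$ \emph{stationary} for \eqref{D} if some $x^*\in\partial f^*(-Q^\top w^*)$ satisfies $Ax^*\in\partial g^*(y^*)$ and $u^*\in\partial\Psi(z^*)$. We now recover \cite[Thms.~15, 16, 18, 20]{ZXQ}.

\begin{corollary}\label{cor-stationary}
For either problem, a point is stationary if and only if it is matched with some point. Hence stationary points are local minimizers, and the converse holds under the Slater condition of Thm.~\ref{thm-main}.
\end{corollary}

\begin{proof}
Matched points are stationary by \eqref{inclusions}. Conversely, stationarity supplies a pair $(x^*,w^*)$ satisfying \eqref{equality}, so that $\Theta(x^*)+\Xi(w^*)=-\langle u^*,z^*\rangle$, with $z^*\in\partial\Phi(u^*)$ or $u^*\in\partial\Psi(z^*)$. It remains to see that either inclusion forces complementarity.

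On their domains, $\Phi$ and $\Psi$ are locally constant in each nonzero coordinate, so their Fr\'echet subgradients vanish in those coordinates. In case $+$ the function $\Phi$ is nondecreasing in every coordinate, so its Fr\'echet subgradients lie in $K$. Also $\dom\Psi=K$. Thus Fr\'echet subgradients give complementary pairs. So do limiting subgradients, because complementary pairs form a closed set.

The last assertion follows from Prop.~\ref{prop-matched} and the proof of Thm.~\ref{thm-main}.
\end{proof}

\section{Global Solutions}\label{sec-global}

The same convex programs also give the global results of \cite{ZXQ}. Write $\lambda(S):=\sum_{i\in S}\lambda_i$, and define $\mu(S)$ likewise. If $u\in K_S^\circ$, then $\Phi(u)\le\lambda([r]\setminus S)$, with equality when $S$ is the set of uncounted indices. If $z\in K_S$, then $\Psi(z)\le\mu(S)$, with equality when $S=\supp z$. Therefore
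\begin{equation}\label{pieces}
\inf F=\min_{S\subseteq[r]}\{p_S+\lambda([r]\setminus S)\},\qquad
\inf G=\min_{S\subseteq[r]}\{d_S+\mu(S)\}.
\end{equation}
Moreover, for a minimizing $S$, any solution of \eqref{PS} (resp.\ \eqref{DS}) solves \eqref{P} (resp.\ \eqref{D}). The second identity is \cite[Lems.~7 and 9]{ZXQ}.

\subsection{The primal problem}

Let $g_\infty(e):=\liminf_{e'\to e,\,t\to\infty}g(te')/t$, and let $C_\infty$ be the recession cone of a closed convex set $C$. Call $g$ \emph{asymptotically level stable} (ALS) if the following holds. Whenever the real numbers $\tau_k$ are bounded above, $g(v^k)\le\tau_k$, $\|v^k\|\to\infty$, $v^k/\|v^k\|\to e$, $g_\infty(e)=0$ and $\rho>0$, we have $g(v^k-\rho e)\le\tau_k$ for all large $k$.

By \eqref{pieces}, there is no need to show that $F$ inherits this property. We apply the classical least-norm argument \cite[Chap.~3]{AT} directly to $g$.

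\begin{proposition}[{\cite[Thm.~6]{ZXQ}}]\label{prop-primal}
Let $f=\delta(\cdot|C)$ with $C$ polyhedral and $AC\cap\dom g\ne\emptyset$. If $g$ is ALS and $g_\infty(Ac)\ge0$ for all $c\in C_\infty\setminus\{0\}$, then \eqref{P} has a global solution.
\end{proposition}

\begin{proof}
Since $p_\emptyset<\infty$, it suffices by \eqref{pieces} to solve each \eqref{PS} with $p_S<\infty$. This means minimizing $g$ over the polyhedron $V:=\{Ax:x\in C,\ Bx-b\in K_S^\circ\}$. Let $\tau_k$ decrease strictly to $p_S$, and let $v^k$ have least norm in the nonempty closed set $V\cap\{g\le\tau_k\}$. By lower semicontinuity, any cluster point of $(v^k)$ is a minimizer.

Suppose there is none. Then $\|v^k\|\to\infty$, and we may assume $v^k/\|v^k\|\to e$. As $C$ is the sum of a polytope and the finitely generated cone $C_\infty$, we have $e\in AC_\infty$, so $g_\infty(e)\ge0$. Since $g(v^k)\le\tau_1$, in fact $g_\infty(e)=0$. Hence $g(v^k-e)\le\tau_k$ for large $k$. Each inequality $\langle a,v\rangle\le\alpha$ defining $V$ has either $\langle a,e\rangle=0$ or $\langle a,v^k\rangle\to-\infty$, so also $v^k-e\in V$ for large $k$. But $\|v^k-e\|^2-\|v^k\|^2=1-2\langle v^k,e\rangle\to-\infty$, contradicting the choice of $v^k$.
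\end{proof}

\begin{remark}
We allow levels $\tau_k$ that are only bounded above, as does the proof of \cite[Lem.~4]{ZXQ}. The wording of \cite[Def.~2]{ZXQ} asks for bounded levels. With that wording one must also assume $\inf F>-\infty$, as $g(t)=-\log t$ shows. The levels in our proof are then bounded, so it applies unchanged.
\end{remark}

\subsection{The dual problem}

Parts (i) and (ii) below follow the arguments of \cite[Thms.~8, 10, 22, 23]{ZXQ}, with the two cases merged. Part (iii) is the global correspondence described in \cite[Remark~6]{ZXQ}.

\begin{proposition}\label{prop-dual}
Assume that $F$ is bounded below and that \eqref{slaterP} holds for $S=[r]$.
\begin{itemize}
\item[(i)] Problem \eqref{D} has a global solution.
\item[(ii)] A local minimizer $w^*$ of \eqref{D}, with $T:=\supp z^*$, is global if
\begin{equation}\label{weights}
\mu(T)\le d_S-d_T\quad(S\subsetneq T),\qquad
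\mu_j\ge d_T+\mu(T)-d_S\quad(S\subseteq[r],\ j\in S\setminus T).
\end{equation}
\item[(iii)] Every local minimizer $x^*$ of \eqref{P}, and so every global one, is matched with a point that is a global minimizer of \eqref{D} for some $\mu>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $K_{[r]}^\circ\subseteq K_S^\circ$, condition \eqref{slaterP} holds for every $S$. Since $\Phi$ is bounded, every $p_S$ is finite. By Lem.~\ref{lem-fenchel} every \eqref{DS} has a solution, and (i) follows from \eqref{pieces}.

For (ii), the first two sentences in the proof of Thm.~\ref{thm-main}(ii) give $G(w^*)=d_T+\mu(T)$. By \eqref{weights} this is at most $d_S+\mu(S)$ for every $S$. Now use \eqref{pieces}.

For (iii), the proof of Thm.~\ref{thm-main}(i) gives a point $w^*$ matched with $x^*$, and being matched does not depend on $\mu$. Choose $w^*$ so that $T=\supp z^*$ is minimal. It is a local minimizer by Prop.~\ref{prop-matched}, so $\Xi(w^*)=d_T$. For $S\subsetneq T$ we have $d_S\ge d_T$. Equality is impossible, since a solution of \eqref{DS} would then be matched with $x^*$ and have a smaller support. So \eqref{weights} holds if we first take $\mu$ small on $T$ and then large off $T$.
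\end{proof}

The conditions of \cite[Thms.~22 and 23]{ZXQ} are $\mu(T)\le\eta_1-d_T$ and $\mu_j>\max\{\eta_1-\eta_2,0\}$ for $j\notin T$, where $\eta_1:=\min_{S\subsetneq T}d_S$ and $\eta_2:=\min_{S\not\subseteq T}d_S$. They imply \eqref{weights}.

\section{Conclusion}\label{sec-conclusion}

The correspondence between local minimizers of \eqref{P} and \eqref{D} follows from convex duality and the two inequalities \eqref{gap} and \eqref{count}, whose coupling terms $\langle u,z\rangle$ cancel. The Slater conditions serve only to produce a partner. Once it is found, adding the two inequalities shows that both points are local minimizers, for either counting function and all positive weights.

\end{document}
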